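# The Memory of Linear Trading Rules in the Mean Field Game between Informed Traders and a Broker

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean field game of Bergault and Sánchez-Betancourt, a broker whose clients have identical inventory penalties needs two running statistics, computed either from the common signal or from the aggregate order flow. We determine how far this extends to clients with different penalties. We keep the concavity condition of that game and assume that permanent impact times the horizon is at most both transaction cost parameters. With both inputs, two statistics still reproduce the equilibrium for every population. With one input, they do not. Suppose that the clients share a terminal penalty and that their running penalties have a prescribed mean. The worst-case loss of the best linear rule with $n$ statistics and arbitrary time-dependent coefficients is then $\exp(-(6\pi+o(1))\sqrt n)$ for the signal and $\exp(-(2\sqrt7\,\pi+o(1))\sqrt n)$ for the flow. A generic population of this kind attains each rate along a subsequence, so its equilibrium has no finite-dimensional linear closed form. If terminal penalties also vary, the number of statistics needed to guarantee a loss of at most $\varepsilon$ remains of order $\log^2(1/\varepsilon)$.

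## 1 Introduction

A broker who serves many informed clients must compress their trading history into a few numbers before he decides how much risk to externalise. Linear-quadratic models are useful largely because they say which numbers to keep. Clients differ in their tolerance for inventory, however, so each unwinds her position at her own speed.

The internalisation-externalisation problem with informed clients has several explicit solutions. Building on Cartea and Sánchez-Betancourt [7], Bergault and Sánchez-Betancourt [3] study a broker who faces a mean field of traders. Their strategy is linear in two inventories and in the common signal, and the signal may be replaced by the clients' average trading speed. Cartea and Sánchez-Betancourt [8] use a similar flow-based rule to avoid calibrating individual parameters. Variants of the game include transient impact (Cartea et al. [6]), partial information (Wu and Jaimungal [19]), and an informed broker (Bergault et al. [2]).

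Heterogeneity is also a familiar theme in mean field games of trading. Casgrain and Jaimungal [9] treat finitely many subpopulations with a matrix Riccati equation whose size grows with their number. Cardaliaguet and Lehalle [5] treat general preferences by a fixed point argument. The January 2024 version of [3] allows random penalties and closes the equations with their means. This step is valid for identical penalties, as in its numerical study, but not in general, because a trader's inventory depends on her penalty. We ask whether a larger linear ansatz repairs it, and how large the ansatz must be.

Our methods come from aggregation and approximation theory. Granger [14] shows that averaging heterogeneous autoregressions can create long memory. For stochastic Volterra equations with a given kernel, Friesen et al. [11] study the failure of the Markov property, and Bayer and Breneis [1] construct $n$-factor approximations with error $e^{-c\sqrt n}$. Root-exponential rates and their constants go back to Newman [15], Ganelius [12] and Stahl [16] in rational approximation, and to Widom [18] for Hankel matrices. We borrow graded Blaschke products from [12, 15], rational Gaussian quadrature from Gonchar and López [13], and the time-varying Hankel rank from Dewilde and van der Veen [10]. Three features separate our problem from these works: the kernel is a fixed point and is not of convolution type, the coefficients of a rule may vary arbitrarily in time, and the input of a flow-based rule is itself an equilibrium quantity.

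We work under the parameter condition (2.1), which the numerical example of [3] satisfies. We first show that two statistics suffice for every population if the broker uses both the signal and the flow (Theorem 3.4). The flow is a function of the signal's history, so it adds no information, but it saves memory. Let $R_n^{\rm sig}(\xi)$ and $R_n^{\rm flow}(\xi)$ be the least losses against a population $\xi$ of linear rules with $n$ statistics and only one of the inputs. Over populations with a common terminal penalty and a prescribed mean running penalty, we prove

$$
\sup_\xi R_n^{\rm sig}(\xi)=e^{-(6\pi+o(1))\sqrt n},\qquad \sup_\xi R_n^{\rm flow}(\xi)=e^{-(2\sqrt7\,\pi+o(1))\sqrt n}
$$

(Theorems 4.5 and 5.3). The two constants do not depend on the market parameters. If terminal penalties also vary, we prove root-exponential bounds with unmatched constants (Theorem 5.4). We know of no earlier lower bound of this kind for broker-trader games.

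Section 2 recalls the game and defines the rules. Section 3 describes the equilibrium. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes.

## 2 The game with heterogeneous informed traders

### 2.1 Probabilistic framework

We use the model of [3, Section 3]. Fix $T>0$. A two-dimensional Brownian motion $(W,W^I)$ and two positive random pairs $(k^I,\sigma^I)$ and $(a^I,\phi^I)$ are independent, with $\mathbb E[(\sigma^I)^2]<\infty$. They generate the completed filtration $\mathbb F$, in which both pairs are known at time zero. The filtration of $W$ is $\mathbb F^\alpha$. For constants $k,\sigma>0$, the common and private signals solve

$$
\mathrm d\alpha_t=-k\alpha_t\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad \mathrm d\alpha^I_t=-k^I\alpha^I_t\,\mathrm dt+\sigma^I\mathrm dW^I_t,\qquad \alpha_0=\alpha_0^I=0 .
$$

Controls belong to the Hilbert space $\mathcal A$ of progressively measurable processes with $\|\nu\|^2=\mathbb E\int_0^T\nu_t^2\,\mathrm dt<\infty$.

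The *population* is the law $\xi$ of $(a^I,\phi^I)$. Given $\bar a,\bar\phi>0$, let $\mathcal P$ be the set of populations with mean $(\bar a,\bar\phi)$. Let $\mathcal P_0\subset\mathcal P$ consist of those with $a^I=\bar a$ almost surely.

### 2.2 Optimisation problems and equilibria

Let $\mu_t$ be the distribution of the traders' speeds and $\bar\nu_t$ its mean. The inventories are $Q_t^I=\int_0^t\nu^I_u\,\mathrm du$ and $\bar Q_t^B=\int_0^t(\nu_u^B-\bar\nu_u)\,\mathrm du$. The trader and the broker maximise

$$
H^{I,\nu^B}(\nu^I)=\mathbb E\Big[\int_0^T\big\{Q^I_t(b\nu^B_t+\alpha_t^I+\alpha_t)-\eta^I(\nu_t^I)^2-\phi^I(Q_t^I)^2\big\}\mathrm dt-a^I(Q_T^I)^2\Big],
$$

$$
H^{B,\mu}(\nu^B)=\mathbb E\Big[\int_0^T\Big\{\bar Q^B_t(b\nu^B_t+\alpha_t)+\eta^I\!\int x^2\mu_t(\mathrm dx)-\eta^B(\nu_t^B)^2-\phi^B(\bar Q_t^B)^2\Big\}\mathrm dt-a^B(\bar Q_T^B)^2\Big].
$$

In an *equilibrium* $(\mu^\star,\nu^{I,\star},\nu^{B,\star})$, both controls are optimal and $\mu_t^\star$ is the law of $\nu_t^{I,\star}$ given $\mathcal F_t^\alpha$. All parameters are positive, and we assume throughout that

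$$
2a^B\ge b,\qquad bT\le\min(\eta^I,\eta^B).\tag{2.1}
$$

### 2.3 Rules with finitely many statistics

**Definition 2.1.** A *rule with $n$ statistics* based on a process $Y$ is a control

$$
\nu_t=c_0(t)Y_t+\sum_{i=1}^nc_i(t)\int_0^tw_i(s)Y_s\,\mathrm ds,
$$

with deterministic $c_0\in L^\infty[0,T]$ and $c_i,w_i\in L^2[0,T]$. If $Y$ is a vector, then $c_0$ and the $w_i$ are row vectors. The *loss* of the rule is $H^{B,\mu^\star}(\nu^{B,\star})-H^{B,\mu^\star}(\nu)$. We write $R_n^{\rm sig}(\xi)$ for the infimum of the loss when $Y=\alpha$, and $R_n^{\rm flow}(\xi)$ when $Y=\bar\nu^\star$.

The coefficients may depend on $\xi$. By variation of constants, the definition includes every linear function of $(Y_t,Z_t)$, where $Z\in\mathbb R^n$ starts at zero and solves a linear ODE driven by $Y$, all coefficients being bounded.

The two forms of the broker's strategy in [3] are therefore rules with two statistics, based on $\alpha$ and on $\bar\nu^\star$ respectively. More generally, a closed linear ansatz with $n$ inventory variables is a signal-based rule with $n$ statistics.

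## 3 The equilibrium and its response to the signal

Unless stated otherwise, $c,C>0$ denote constants that depend only on the model parameters and on $(\bar a,\bar\phi)$.

### 3.1 The optimality conditions

We describe a trader by her type $\theta=(\kappa,d)$, and set

$$
\kappa^2=\frac{\phi^I}{\eta^I},\quad d=\frac{a^I}{\eta^I},\quad \gamma_I=\frac b{2\eta^I},\qquad \kappa_B^2=\frac{\phi^B}{\eta^B},\quad d_B=\frac{2a^B-b}{2\eta^B},\quad\gamma_B=\frac b{2\eta^B}.
$$

Fix $s<T$, and put $\tau=T-s$ and $\chi(t)=e^{-k(t-s)}$. The response to a shock at time $s$ is described by the following system on $[s,T]$:

$$
\begin{cases}
-x_\theta''+\kappa^2x_\theta=\gamma_I(\chi+v), & x_\theta(s)=0,\quad x_\theta'(T)=-d\,x_\theta(T),\\
v'=\kappa_B^2y-\gamma_B(\chi+q), & v(T)=-d_B\,y(T),\\
y'=v-q,\quad q=\int x_\theta'\,\mathrm d\xi, & y(s)=0 .
\end{cases}\tag{3.1}
$$

We write $q(t,s)$, $v(t,s)$, and so on, when the starting time matters.

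On $L^2[s,T]$, let $Jf(t)=\int_s^tf$ and define

$$
S_\theta f=\kappa^2J^*Jf+d\int_s^Tf,\qquad \Pi_\theta=(1+S_\theta)^{-1},\qquad\bar\Pi=\int\Pi_\theta\,\mathrm d\xi .
$$

Define $S_B,\Pi_B$ in the same way from $(\kappa_B,d_B)$. Integrating from $t$ to $T$ shows that (3.1) is equivalent to $x_\theta'=\gamma_I\Pi_\theta J^*(\chi+v)$ together with the case $r_1=r_2=0$ of

$$
q=\gamma_I\bar\Pi J^*(\chi+v)+r_1,\qquad v=\gamma_B\Pi_BJ^*(\chi+q)+(1-\Pi_B)q+r_2.\tag{3.2}
$$

We have $0\le\bar\Pi,\Pi_B\le1$ and $\|J\|=2\tau/\pi$, so (2.1) gives $\gamma_I\|J\|,\gamma_B\|J\|\le1/3$. The composition of the two maps in (3.2) is thus a contraction with constant $4/9$. For any law of $\theta$ on $[0,\infty)^2$, the solution is unique, and changing $(r_1,r_2)$ moves it by at most $C$ times the $L^2$ norm of the change. We call this property *stability*.

**Lemma 3.1.** Every $\xi\in\mathcal P$ has a unique equilibrium, and

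$$
\bar\nu^\star_t=\frac\sigma b\int_0^tq(t,s)\,\mathrm dW_s,\qquad \nu^{B,\star}_t=\frac\sigma b\int_0^tv(t,s)\,\mathrm dW_s .
$$

The loss of a control $\nu$ lies between $\eta^B\|\nu-\nu^{B,\star}\|^2$ and $C\|\nu-\nu^{B,\star}\|^2$.

*Proof.* Define the same operators on $\mathcal A$, with $s=0$ and with each integral up to $T$ conditioned on $\mathcal F_t$. Up to terms independent of $\nu$,

$$
H^{B,\mu}(\nu)/\eta^B=2\gamma_B\langle J\nu,\bar\nu+\alpha/b\rangle-\|\nu\|^2-\langle\nu-\bar\nu,S_B(\nu-\bar\nu)\rangle .
$$

This gives the bounds on the loss. It also gives the second equation of (3.2) for the broker's best response, with $(\alpha/b,\bar\nu,\nu^B)$ in place of $(\chi,q,v)$. The operators preserve $\mathbb F^\alpha$-adapted processes, so $\nu^B$ is $\mathbb F^\alpha$-adapted in any equilibrium.

Conditionally on her parameters, the trader's objective is a strictly concave quadratic with maximiser $\gamma_I\Pi_\theta J^*(\nu^B+(\alpha+\alpha^I)/b)$. The contribution of $\alpha^I$ is an integral against $W^I$ and has zero mean given $\mathcal F_t^\alpha$. Averaging gives the first equation of (3.2), and the contraction argument applies unchanged. Finally, each operator acts on a process $\int_0^tf(t,s)\,\mathrm dW_s$ by acting on $f(\cdot,s)\in L^2[s,T]$. This identifies the kernels. ∎

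Set $g_\theta(s)=x_\theta'(s,s)$, $g(s)=q(s,s)$ and $h(s)=v(s,s)$. We shall use the positive decreasing function

$$
\psi_\theta(t)=\frac{\kappa\cosh\kappa(T-t)+d\sinh\kappa(T-t)}{\kappa\cosh\kappa\tau+d\sinh\kappa\tau}.
$$

It satisfies $|\psi_\theta'|\le\kappa+d$ and $\psi_\theta(T)\ge e^{-(\kappa+d)\tau}$. Multiplying the first line of (3.1) by $\psi_\theta$ and integrating gives

$$
g_\theta(s)=\gamma_I\int_s^T\psi_\theta\,(\chi+v).\tag{3.3}
$$

**Lemma 3.2.** Uniformly in $\xi\in\mathcal P$, $\theta$ and $s$,

$$
|x_\theta'|+|q|+|v|\le C\tau,\quad |q'|+|v'|\le C,\quad h(s)=\gamma_B\tau+O(\tau^2),\quad g_\theta(s)\ge0,\quad g(s)\ge c\tau .
$$

*Proof.* Let $\Sigma=\int_s^T\chi$. Since $\chi$ decreases, $J\chi(t)\ge\Sigma(t-s)/\tau$ and $J^*\chi(t)\le\Sigma(T-t)/\tau$. With $a_0=\Sigma/(2\sqrt{3\tau})$, equation (3.2) gives $\|q\|\le a_0+\frac13\|v\|$ and $\|v\|\le a_0+\frac43\|q\|$. Hence

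$$
\|q\|_{L^1}+\|v\|_{L^1}\le\tfrac{33}5a_0\sqrt\tau\le1.92\,\Sigma.\tag{3.4}
$$

Let $G(t,r)$ be the Green function of the first line of (3.1). As a function of $t$ it is nonnegative, convex on each side of $r$, increasing before $r$ and nonincreasing after $r$. Its derivative jumps by $-1$. Thus $|\partial_tG|\le1$ and $0\le G\le t-s$.

It follows that $|x_\theta'|,|q|\le C\tau$. Also $|y|\le C\tau$ by (3.4). The second line of (3.1) now gives $|v'|\le C$ and $|v|\le C\tau$. Therefore $|y|\le C\tau^2$, and integrating that line gives the expansion of $h$. The bound on $q'$ follows from $\int\kappa^2\mathrm d\xi=\bar\phi/\eta^I$.

For the last two claims, put $l=\gamma_I\|v\|_{L^1}$. The bounds on $G$ give $Jq(t)\ge-l(t-s)$. Consequently $z(t)=Jv(t)+l(t-s)$ satisfies

$$
-z''+\kappa_B^2z\ge\gamma_Bq,\qquad z(s)=0,\qquad z'(T)+d_Bz(T)\ge0 .
$$

The Green function for $(\kappa_B,d_B)$ then gives $z(t)\ge-\gamma_B\|q\|_{L^1}(t-s)$. Using (3.4) and $\gamma_I,\gamma_B\le1/(2\tau)$, we obtain $J(\chi+v)(t)\ge0.04\,\Sigma(t-s)/\tau$. Integration by parts in (3.3) yields $g_\theta(s)\ge0.04\,\gamma_I\Sigma\, e^{-(\kappa+d)\tau}$. Jensen's inequality gives $g(s)\ge c\tau$. ∎

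### 3.2 The strategy of the broker

A *free solution* solves (3.1) with $\chi=0$ and with prescribed initial inventories $x_\theta(s),y(s)$. It corresponds to (3.2) with

$$
r_1=\int x_\theta(s)\psi_\theta'\,\mathrm d\xi,\qquad r_2=-y(s)\,\Pi_B\big(\kappa_B^2(T-\cdot)+d_B\big).
$$

If the initial inventories are bounded by one, stability, the bounds on $G$ and the broker's equation give

$$
|x_\theta'|\le C(1+\kappa+d),\qquad|q|+|v|+|v'|\le C.\tag{3.5}
$$

Let $\rho=h/g$. This is the externalisation rate of [3], and it is bounded by Lemma 3.2.

**Lemma 3.3.** The function $h$ is Lipschitz. There are Volterra operators $\mathcal K^q,\mathcal K^v$, with kernels $K^q,K^v$ bounded by $C$, such that

$$
b\,\bar\nu^\star=(1+\mathcal K^q)(g\alpha),\qquad b\,\nu^{B,\star}=(\rho+\mathcal K^v)(g\alpha).\tag{3.6}
$$

For each $s$, the pair $(K^q,K^v)(\cdot,s)$ is the pair $(q,v)$ of a free solution with initial inventories bounded by $C$.

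*Proof.* Let $s<r$. Take the solution of (3.1) started at $s$, and subtract $e^{-k(r-s)}$ times the solution started at $r$. On $[r,T]$ the result is a free solution with initial inventories $x_\theta(r,s),y(r,s)=O(r-s)$. By (3.5), $q$, $v$ and each $x_\theta'$ are Lipschitz in the starting time. Since $|v'|\le C$, so is $h$.

Divide by $r-s$ and let $s\uparrow r$. By dominated convergence, $(k-\partial_r)(q,v)(\cdot,r)$ is the free solution with initial inventories $g_\theta(r)$ and $h(r)-g(r)$. Define $(K^q,K^v)(\cdot,r)$ by dividing it by $g(r)$. The bounds follow from Lemma 3.2 and (3.5). To obtain (3.6), substitute $\sigma\,\mathrm dW=\mathrm d\alpha+k\alpha\,\mathrm ds$ in Lemma 3.1 and integrate by parts. ∎

A bounded Volterra kernel has a bounded resolvent kernel. Therefore

$$
\nu^{B,\star}=\mathcal F^\star\bar\nu^\star,\qquad\mathcal F^\star=(\rho+\mathcal K^v)(1+\mathcal K^q)^{-1},\tag{3.7}
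$$

and $\mathcal F^\star-\rho$ has a kernel bounded by $C$. Suppose that, for bounded functions with values in $\mathbb R^n$,

$$
K^q(t,s)=\mathbf c^q(t)\cdot\mathbf w(s),\qquad K^v(t,s)=\mathbf c^v(t)\cdot\mathbf w(s).\tag{3.8}
$$

Then (3.6) and (3.7) express $\nu^{B,\star}$ as rules with $n$ statistics. For (3.7), the statistics solve $Z'=\mathbf w\,(\bar\nu^\star-\mathbf c^q\cdot Z)$.

If $\xi$ has $m$ atoms, free solutions solve a constant-coefficient ODE and are determined by $m+1$ terminal inventories. Thus (3.8) holds with $n=m+1$. The case $m=1$ is that of [3]. With both inputs, the dependence on $m$ disappears.

**Theorem 3.4.** Under (2.1), for every $\xi\in\mathcal P$, the control $\nu^{B,\star}$ is a rule with two statistics based on $(\alpha,\bar\nu^\star)$. Namely, $\nu^{B,\star}=U+h\alpha/b$, where $U_0=\bar Q_0^B=0$ and

$$
U'=\kappa_B^2\bar Q^B-\gamma_B\bar\nu^\star+(kh-h'-\gamma_B)\,\alpha/b,\qquad(\bar Q^B)'=U+h\alpha/b-\bar\nu^\star .
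$$

*Proof.* Lemma 3.1, system (3.1) and the stochastic Fubini theorem give

$$
\mathrm d\nu_t^{B,\star}=\big(\kappa_B^2\bar Q_t^B-\gamma_B(\alpha_t/b+\bar\nu_t^\star)\big)\mathrm dt+(\sigma/b)\,h(t)\,\mathrm dW_t .
$$

Subtract $\mathrm d(h\alpha/b)$. ∎

## 4 Facing many types of traders: the lower bounds

### 4.1 From rules to kernels

Let $I\subset[0,T]$ be an interval. The *memory* of a bounded causal operator $\mathcal G$ on $L^2(I)$ is

$$
\sup_{u\in I}\operatorname{rank}\big(\mathbf 1_{>u}\,\mathcal G\,\mathbf 1_{<u}\big).
$$

Writing operators as block triangular matrices shows that memory is subadditive under sums and products, and that a causal inverse has the same memory. A rule with $n$ statistics has memory at most $n$. Restricting causal operators from $[0,T]$ to $I$ respects products.

For a Volterra kernel $K$, let $E_n(K)$ be its Hilbert–Schmidt distance on $I$ from the Volterra kernels of memory at most $n$.

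**Lemma 4.1.** There is an interval $I=[T-2\tau_1,T-\tau_1]\subset(0,T)$ such that, for all $\xi\in\mathcal P$ and all $n$,

$$
R_n^{\rm sig}(\xi)\ge c\,E_{n+6}(v)^2,\qquad R_n^{\rm flow}(\xi)\ge c\,E_{n+6}(q)^2 .
$$

*Proof.* The kernel of $\alpha$ with respect to $W$ has memory one. That of a signal-based rule thus has memory at most $n+1$. The first claim follows from Lemma 3.1 and the Itô isometry.

For the second claim we invert the rule, after smoothing it. Let $\mathcal Q,\mathcal V$ be the operators with kernels $q,v$. Solve the equations for $(v,y,\chi)$ forwards from $(h(s),0,1)$, with $q$ as a source. This gives

$$
\mathcal V=\mathcal R\mathcal Q+\mathcal Z,
$$

where $\mathcal R$ has a bounded kernel and memory at most two, and $\mathcal Z$ has memory at most three. By (3.7),

$$
(\rho+\mathcal K)\mathcal Q=\mathcal Z,\qquad\mathcal K:=\mathcal F^\star-\mathcal R-\rho,
$$

and $\mathcal K$ has a kernel bounded by $C$. Lemma 3.2 gives $\rho\ge\rho_0>0$ near $T$, uniformly in $\xi$. Choose $\tau_1$ so small that, on $I$, we have $\rho\ge\rho_0$ and $\|\mathcal K\|_{\rm HS}\le\rho_0/4$. In particular $h>0$ on $I$.

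All operators now act on $L^2(I)$. Differentiation in $t$ gives $\mathcal Q=J\mathcal U$, where $\mathcal U$ is multiplication by $g$ plus the Volterra operator with kernel $\partial_tq$. By Lemma 3.2, $\|\mathcal U\|+\|\mathcal U^{-1}\|\le C$.

Let $\mathcal F$ be a flow-based rule with loss at most $\varepsilon^2$, where $\varepsilon>0$, and put $\mathcal D=\mathcal F-\mathcal F^\star$. Then $\|\mathcal D\mathcal Q\|_{\rm HS}\le C\varepsilon$, so $\|\mathcal DJ\|_{\rm HS}\le C_1\varepsilon$ for a constant $C_1$. Set

$$
\omega=\frac{\rho_0}{4C_1\varepsilon},\qquad P=\omega J(1+\omega J)^{-1},\qquad\mathcal G=\rho+(\mathcal F-\mathcal R-\rho)P=\rho+(\mathcal D+\mathcal K)P .
$$

Since $J+J^*\ge0$, both $P$ and $1-P$ have norm at most one. The kernel of $P$ is $\omega e^{-\omega(t-s)}$, so $\mathcal G$ has memory at most $n+3$. Moreover, $\|\mathcal DP\|\le\omega\|\mathcal DJ\|\le\rho_0/4$. A Neumann series therefore gives a causal inverse with $\|\mathcal G^{-1}\|\le2/\rho_0$.

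Finally, $(1-P)J=P/\omega$, so

$$
\|\mathcal G\mathcal Q-\mathcal Z\|_{\rm HS}=\big\|(\mathcal DJP-\omega^{-1}\mathcal KP)\,\mathcal U\big\|_{\rm HS}\le C\varepsilon .
$$

Thus $\mathcal Q$ is within $C\varepsilon$ of $\mathcal G^{-1}\mathcal Z$, whose memory is at most $n+6$. ∎

### 4.2 A population with many time scales

Fix $\xi_0\in\mathcal P_0$ with $m$ atoms, $\delta\in(0,1)$, and $\beta\in\{7/2,9/2\}$. For the rest of this section, constants may depend on these choices, and $N$ is large. For $1\le j\le N$, set

$$
\kappa_j=\exp\Big(\delta\sqrt N+\pi\sqrt{2/\beta}\,\big(\sqrt N-\sqrt j\big)\Big),\qquad p_j=(N\kappa_j)^{-2}.
$$

These rates are separated:

$$
|\kappa_i-\kappa_j|\ge c\max(\kappa_i,\kappa_j)/\sqrt N\qquad(i\ne j).\tag{4.1}
$$

Let $\xi^N$ give mass $p_j$ to the penalty $\phi^I=\eta^I\kappa_j^2$. It gives the remaining mass to $\xi_0$, with running penalties multiplied by the factor $1+O(1/N)$ that restores the mean $\bar\phi$. Then $\xi^N\in\mathcal P_0$, and $\xi^N\to\xi_0$ weakly.

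For this population, let $K=q$ if $\beta=7/2$, and let $K=v$ if $\beta=9/2$. The next lemma shows that the feedback through the price preserves all $N$ time scales.

**Lemma 4.2.** For $s\le t$ in $I$,

$$
K(t,s)=K^1(t,s)+K^0(t,s)+O(e^{-N}),\qquad K^1(t,s)=\sum_{j=1}^NA_j(s)e^{-\lambda_j(t-s)} .
$$

Here $K^0$ has memory at most $2m+3$, the $\lambda_j$ are real with $|\lambda_j-\kappa_j|\le C$, and on $I$

$$
A_j\ge cN^{-2}\kappa_j^{1/2-\beta},\qquad|A_j^{(r)}|\le C_rN^{-2}\kappa_j^{1/2-\beta}\quad(r\ge0).\tag{4.2}
$$

*Proof. Step 1: the spectrum.* For the new types, put $u_j^\pm=\sqrt{p_j}\,(x_j'\pm\kappa_jx_j)$. Then

$$
(u_j^\pm)'=\pm\kappa_ju_j^\pm-\gamma_I\sqrt{p_j}\,(\chi+v),
$$

and these types contribute $\frac12\sum_j\sqrt{p_j}(u_j^++u_j^-)$ to $q$. Let $X$ collect the $u_j^\pm$, the $m$ remaining pairs $(x_\theta,x_\theta')$, and $(y,v,\chi)$. Lemma 3.2 gives $|X|\le C$ in the Euclidean norm.

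We have $X'=\mathbf MX$. The matrix $\mathbf M$ is a diagonal matrix, with entries $\pm\kappa_j$ and $2m+3$ zeros, plus a matrix of norm at most $C$. By (4.1), the Bauer–Fike theorem and continuity of eigenvalues, $\mathbf M$ has exactly one eigenvalue within distance $C$ of each $\pm\kappa_j$. It is simple, and it is real because $\mathbf M$ is real. Denote the one near $-\kappa_j$ by $-\lambda_j$.

*Step 2: the eigenvectors.* Delete the row and column of $u_j^-$ to obtain $\tilde{\mathbf M}$. By (4.1),

$$
\|(\lambda_j+\tilde{\mathbf M})^{-1}\|\le C\sqrt N/\kappa_j .
$$

Normalise the right and left eigenvectors $\mathbf r_j,\mathbf l_j$ to have $u_j^-$ coordinate one. Off the diagonal, the deleted row and column have norm $O(\sqrt{p_j})$. The remaining parts of both eigenvectors therefore have norm $O(\sqrt{Np_j}/\kappa_j)$. Viewing $q$ and $v$ as linear forms in $X$, we get, uniformly in $j$,

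$$
\mathbf l_j\mathbf r_j=1+o(1),\qquad q(\mathbf r_j)=\tfrac12\sqrt{p_j}\,(1+o(1)),\qquad v(\mathbf r_j)=\frac{\gamma_B\lambda_j-\kappa_B^2}{\lambda_j^2-\kappa_B^2}\,q(\mathbf r_j).\tag{4.3}
$$

The last identity follows from the equations for $v$ and $y$, because $\chi(\mathbf r_j)=0$.

Let $\mathbf f$ be the linear form $\chi+v$. The remaining part of $\mathbf l_j$ is

$$
\gamma_I\sqrt{p_j}\;\mathbf f(\lambda_j+\tilde{\mathbf M})^{-1}=\frac{\gamma_I\sqrt{p_j}}{\lambda_j}\Big(\mathbf f-\mathbf f\tilde{\mathbf M}(\lambda_j+\tilde{\mathbf M})^{-1}\Big).
$$

Since $\|\mathbf f\tilde{\mathbf M}\|\le C$,

$$
\mathbf l_jX(s,s)=\sqrt{p_j}\,\Big(g_j(s)+\frac{\gamma_I(1+h(s))}{\lambda_j}+O\big(\sqrt N\kappa_j^{-2}|X(s,s)|\big)\Big).\tag{4.4}
$$

*Step 3: the decomposition.* Expand $X(t,s)=e^{(t-s)\mathbf M}X(s,s)$ along the spectral subspaces. The eigenvalues $-\lambda_j$ give $K^1$, with

$$
A_j(s)=K(\mathbf r_j)\,\frac{\mathbf l_jX(s,s)}{\mathbf l_j\mathbf r_j}.
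$$

Since $g_j\ge0$ and $h>0$ on $I$, equations (4.3) and (4.4) give the lower bound in (4.2). The $2m+3$ eigenvalues near zero give $K^0$.

As in Step 2, the spectral projection for the eigenvalue near $+\kappa_j$ has norm $1+o(1)$. Propagating backwards from $|X(T,s)|\le C$, these eigenvalues contribute at most $CNe^{-\tau_1\kappa_N/2}=O(e^{-N})$ on $I$.

*Step 4: smoothness in $s$.* Rescale $[s,T]$ to $[0,1]$. Then $J$ becomes $\tau J$, and $S_\theta$ becomes $\kappa^2\tau^2J^*J+d\tau\int_0^1$. For complex $\tau$ with $|\arg\tau|<\pi/4$ and $|\tau|<T$, the operators $S_\theta,S_B$ have nonnegative real part. Hence $\Pi_\theta$, $\Pi_B$ and $1-\Pi_B$ still have norm at most one, and (3.2) remains a contraction. Its solution is holomorphic in $\tau$ and bounded in $L^2[0,1]$.

The identity $v=\gamma_B\tau J^*(\chi+q)-S_B(v-q)$ shows that $v$ is also holomorphic and bounded in $C[0,1]$. At the rescaled time $r$,

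$$
|\psi_\theta|\le\frac{2e^{-\kappa r\operatorname{Re}\tau}}{1-e^{-2\kappa\operatorname{Re}\tau}} .
$$

By (3.3), $X(s,s)$ thus extends holomorphically to a fixed neighbourhood of $I$, where $|X(s,s)|\le C$ and $|g_j|\le C/\kappa_j$. Now (4.3), (4.4) and Cauchy's estimates give the derivative bounds in (4.2). ∎

### 4.3 The cost of a short memory

Let $\Lambda(u)=\log\coth(|u|/2)$. Then $\int_{\mathbb R}\Lambda=\pi^2/2$, and $|z-z'|/(z+z')=e^{-\Lambda(\log z-\log z')}$ for $z,z'>0$. The second part of the next lemma is used in Section 5.

**Lemma 4.3.** Fix $a>0$. For $N\ge2$, $1\le j\le N$ and $y\le\sqrt N-N^{1/4}$,

$$
\text{(i)}\ \sum_{i\le N,\,i\ne j}\Lambda\big(a(\sqrt i-\sqrt j)\big)\le\frac{\pi^2}a\sqrt j+C_a,\qquad
\text{(ii)}\ \sum_{i\le N}\Lambda\big(a(\sqrt i-y)\big)\ge\frac{\pi^2}ay-C_a\log N .
$$

*Proof.* Part (ii) is trivial for $y<0$. For $y\ge0$, the function $x\mapsto\Lambda(a(\sqrt x-y))$ increases up to $y^2$ and then decreases. Also $\int_{\mathbb R}\Lambda(a(r-y))\,2r\,\mathrm dr=\pi^2y/a$.

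For (i), take $y=\sqrt j$, bound the sum by the integral over $x>0$, and substitute $x=r^2$. The range $r<0$ contributes $O(1)$.

For (ii), replace $\Lambda$ by $\min(\Lambda,\log N)$, which lowers its integral by $O(1/N)$. The sum then differs from the integral over $0<x<N$ by at most $2\log N$. The ranges $r<0$ and $r>\sqrt N$ contribute $O(1)$. ∎

**Lemma 4.4.** We have $E_{N-1}(K^1)\ge cN^{-7/2}\exp\big(-(\pi\sqrt{2\beta}+\beta\delta)\sqrt N\big)$.

*Proof. Step 1: test functions.* Let $B_i(z)=\prod_{l\ne i}\frac{z-\lambda_l}{z+\lambda_l}$. Let $f_i$ be the real function on $(0,\infty)$ with Laplace transform

$$
\hat f_i(z)=\lambda_i^{3/4}\frac{B_i(z)}{z+\lambda_i}.
$$

Then $\hat f_i(\lambda_j)=D_j\mathbf 1_{i=j}$, where $D_j=\frac12\lambda_j^{-1/4}B_j(\lambda_j)$. By (4.1), replacing all the $\lambda_l$ by $\kappa_l$ changes $B_j(\lambda_j)$ by a factor $1+o(1)$. Lemma 4.3(i) therefore gives $B_j(\lambda_j)^2\ge c\,e^{-\pi\sqrt{2\beta j}}$. Together with (4.2), this yields, for all $j$ and all $u\in I$,

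$$
D_j^2A_j(u)\ge\epsilon:=cN^{-2}\exp\big(-(\pi\sqrt{2\beta}+\beta\delta)\sqrt N\big).\tag{4.5}
$$

On the imaginary axis $z=\mathrm i\omega$,

$$
|\hat f_i|^2=\frac{\lambda_i^{3/2}}{\lambda_i^2+\omega^2},\qquad\Big|\frac{\hat f_i'}{\hat f_i}\Big|\le\frac1{\lambda_i}+\sum_{l\ne i}\frac{2\lambda_l}{\lambda_l^2+\omega^2}.
$$

Plancherel's theorem gives $\int f_i^2=\lambda_i^{1/2}/2$ and $\int xf_i^2\le N\lambda_i^{-1/2}$. By Cauchy–Schwarz,

$$
\int_0^\infty\sqrt x\,f_i(x)^2\,\mathrm dx\le\sqrt N.\tag{4.6}
$$

*Step 2: smooth amplitudes.* Put $\ell=|I|/3$. Suppose that $\varphi(0)=1$ and $|\varphi^{(r)}|\le C_r$ on $[0,\ell]$ for every $r$. We claim that, uniformly in $i$ and $j$,

$$
\int_0^\ell f_i(x)e^{-\lambda_jx}\varphi(x)\,\mathrm dx=D_j\big(\mathbf 1_{i=j}+o(1/N)\big).\tag{4.7}
$$

On $(0,\infty)$, the function $\varphi\mathbf 1_{[0,\ell]}$ differs from its Taylor polynomial of degree $r_0-1$ by $O(x^{r_0})$. This remainder contributes $O(\lambda_i^{1/4}\lambda_j^{-r_0})$. We have $|D_j|\ge e^{-C\sqrt N}$, and all the $\lambda_l$ lie between $e^{\delta\sqrt N}/2$ and $e^{C\sqrt N}$. A large fixed $r_0$ thus makes the contribution $o(|D_j|/N)$.

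The Taylor term of degree $r$ contributes a bounded multiple of $\hat f_i^{(r)}(\lambda_j)$. On the circle $|z-\lambda_j|=\lambda_j/N^2$, each factor of $B_j(z)$ equals $1+O(N^{-3/2})$ times its value at $\lambda_j$, by (4.1). Since

$$
\hat f_i(z)=\lambda_i^{3/4}\frac{z-\lambda_j}{(z+\lambda_j)(z-\lambda_i)}B_j(z),
$$

a second use of (4.1) gives $|\hat f_i|\le C|D_j|$ on this circle. For $1\le r<r_0$, Cauchy's estimate gives $|\hat f_i^{(r)}(\lambda_j)|\le C_r|D_j|(N^2/\lambda_j)^r=o(|D_j|/N)$. This proves (4.7).

*Step 3: one cut.* For $u$ in the middle third of $I$ and a kernel $L$, define the $N\times N$ matrix

$$
\mathbf T_u[L]_{il}=\int_0^\ell\!\!\int_0^\ell f_i(x)\,L(u+x,u-y)\,f_l(y)\,\mathrm dx\,\mathrm dy .
$$

Apply (4.7) with $\varphi=1$ and with $\varphi(y)=A_j(u-y)/A_j(u)$. This gives

$$
\mathbf T_u[K^1]=(1+\mathbf E_1)\operatorname{diag}\big(D_j^2A_j(u)\big)(1+\mathbf E_2)^\top,\qquad\|\mathbf E_1\|+\|\mathbf E_2\|=o(1).
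$$

By (4.5), its least singular value is at least $\epsilon/4$. If $\tilde K$ has memory less than $N$, then $\mathbf T_u[\tilde K]$ is singular. For $L=K^1-\tilde K$, the Frobenius norm of $\mathbf T_u[L]$ is therefore at least $\epsilon/4$. Bounding each entry by Cauchy–Schwarz and (4.6), we obtain

$$
\frac{\epsilon^2}{16}\le N^3\iint_{s<u<t,\ s,t\in I}\frac{L(t,s)^2}{\sqrt{(t-u)(u-s)}}\,\mathrm ds\,\mathrm dt .
$$

*Step 4: all cuts.* We have $\int_s^t((t-u)(u-s))^{-1/2}\mathrm du=\pi$ for all $s<t$. Integrating the last inequality in $u$ thus gives $\ell\epsilon^2/16\le\pi N^3\|L\|_{\rm HS}^2$. ∎

**Theorem 4.5.** Assume (2.1). Let $\xi_0\in\mathcal P_0$ have $m$ atoms and let $\delta\in(0,1)$. Each of the two lines below holds, for large $n$, along a sequence of populations in $\mathcal P_0$ that have $n+3m+10$ atoms and converge weakly to $\xi_0$:

$$
R_n^{\rm sig}\ge c\,E_{n+6}(v)^2>e^{-(6\pi+10\delta)\sqrt n},
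$$

$$
R_n^{\rm flow}\ge c\,E_{n+6}(q)^2>e^{-(2\sqrt7\,\pi+10\delta)\sqrt n}.
$$

*Proof.* Take $\xi^N$ with $N=n+2m+10$, using $\beta=9/2$ for the first line and $\beta=7/2$ for the second. Lemma 4.2 gives $E_{n+6}(K)\ge E_{N-1}(K^1)-O(e^{-N})$. Apply Lemmas 4.1 and 4.4, and note that $2\beta\delta<10\delta$. ∎

With $m=1$, these populations converge to the single representative trader of [3].

**Remark 4.6.** If $bT>\min(\eta^I,\eta^B)$, the lower bounds on the loss still hold in any equilibrium that these populations have. Indeed, orthogonal projection onto Wiener integrals of $W$ commutes with the rules and with the operators in Lemma 3.1, and it does not increase $\|\nu-\nu^{B,\star}\|$. The projected equilibrium has kernels that solve (3.2). The proof uses them only on $I$, which may be placed where $b(T-s)<\min(\eta^I,\eta^B)$.

## 5 Representative traders: the upper bounds

### 5.1 Choosing the representative traders

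For a population $\xi$, put $\Phi(\omega)=\int(\omega^2+\kappa^2)^{-1}\mathrm d\xi$.

**Lemma 5.1.** Fix $\beta\in(0,8]$. There are numbers $\varepsilon_n=\exp(-(\pi\sqrt{2\beta}+o(1))\sqrt n)$ with the following properties.

(i) For some distinct $z_1,\dots,z_{n-1}>0$, the product $B(z)=\prod_i\frac{z-z_i}{z+z_i}$ satisfies $B(z)^2\le\varepsilon_n^{1/2}z^{\beta/4}$ for all $z\ge1$.

(ii) For every $\xi\in\mathcal P$, there is a law for $\phi^I$ on $(0,\infty)$ with mean $\bar\phi$ and at most $n$ atoms whose transform $\Phi_n$ satisfies

$$
|\Phi(\omega)-\Phi_n(\omega)|\le C\varepsilon_n\,\omega^{\beta-4}\qquad\text{for all }\omega\ge\pi/(2T).
$$

*Proof.* Put $N=n-1$, $y_0=\sqrt N-N^{1/4}$, $a=\pi\sqrt{8/\beta}$ and $\log z_i=a(y_0-\sqrt i)$. Write $\log z=a(y_0-y)$. Since $2\pi^2/a=\beta a/4$, Lemma 4.3(ii) gives $B(z)^2z^{-\beta/4}\le N^Ce^{-\beta ay_0/4}$. This is (i).

For (ii), put $z_0=\pi^2/(8T^2)$, $z=1+\kappa^2/z_0$ and $\lambda=\omega^2/z_0-1\ge1$. Then $\omega^2+\kappa^2=z_0(\lambda+z)$. Let $\varrho$ be the law of $z$. We may assume that its support has more than $n$ points.

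Let $V(z)=\prod_i(z+z_i)^2$. The measure $\varrho/V$ has finite moments up to order $2n-1$. Its $n$-point Gauss rule has positive weights, has nodes in $(1,\infty)$, and is exact for polynomials of degree at most $2n-1$ (see Szegő [17]). Multiply this rule by $V$ and call the result $\varrho_n$. Then $\varrho_n$ and $\varrho$ agree on every such polynomial divided by $V$. In particular, they have the same mass and mean.

Let $j=1$ if $\beta\le4$, and $j=0$ otherwise. Since $B(-\lambda)=1/B(\lambda)$, the two measures also agree on

$$
\frac{1-(-z/\lambda)^jB(\lambda)^2B(z)^2}{\lambda+z}.
$$

Put $\vartheta=\beta/4+j-1\in[0,1]$. Using (i) and $z^\vartheta/(\lambda+z)\le\lambda^{\vartheta-1}$, we find

$$
\Big|\int\frac{\mathrm d(\varrho-\varrho_n)}{\lambda+z}\Big|\le\varepsilon_n\lambda^{\beta/4-j}\int\frac{z^{1+\vartheta}}{\lambda+z}\,\mathrm d(\varrho+\varrho_n)\le C\varepsilon_n\lambda^{\beta/2-2}.
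$$

As $\lambda$ is comparable to $\omega^2$, this is (ii). ∎

For $d\ge0$, let $L_s=-\partial_t^2$ on $[s,T]$, with boundary conditions $x(s)=0$ and $x'(T)=-d\,x(T)$. If all traders have this value of $d$, then $\bar\Pi J^*F=(\Phi(\sqrt{L_s})F)'$.

**Lemma 5.2.** Let $|F|+|F'|\le C$ and $\zeta=(\Phi-\Phi_n)(\sqrt{L_s})F$. Uniformly in $s$ and $d$, we have $\|\zeta\|\le C_\beta\varepsilon_n$ if $\beta<9/2$, and $\|\zeta'\|\le C_\beta\varepsilon_n$ if $\beta<7/2$.

*Proof.* The eigenfunctions of $L_s$ are $\sin\omega_j(t-s)$, where $\omega_j\tau\in[(j-\frac12)\pi,j\pi]$. Their squared norms are at least $\tau/2$. Integration by parts bounds the squared coefficients of $F$ in the normalised basis by $C/(\tau\omega_j^2)$. Hence

$$
\|\zeta\|^2\le\frac{C\varepsilon_n^2}\tau\sum_j\omega_j^{2\beta-10},\qquad\|\zeta'\|^2\le\langle\zeta,L_s\zeta\rangle\le\frac{C\varepsilon_n^2}\tau\sum_j\omega_j^{2\beta-8}.
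$$

In the stated ranges, these are at most $C_\beta\varepsilon_n^2\tau^{9-2\beta}$ and $C_\beta\varepsilon_n^2\tau^{7-2\beta}$ respectively. ∎

### 5.2 The sharp rates

**Theorem 5.3.** Assume (2.1). Then

$$
\sup_{\xi\in\mathcal P_0}R_n^{\rm sig}(\xi)=e^{-(6\pi+o(1))\sqrt n},\qquad\sup_{\xi\in\mathcal P_0}R_n^{\rm flow}(\xi)=e^{-(2\sqrt7\,\pi+o(1))\sqrt n}.
$$

Moreover, for all $\xi$ in a dense $G_\delta$ subset of $\mathcal P_0$, in the weak topology,

$$
\limsup_{n\to\infty}\frac{\log R_n^{\rm sig}(\xi)}{\sqrt n}=-6\pi,\qquad\limsup_{n\to\infty}\frac{\log R_n^{\rm flow}(\xi)}{\sqrt n}=-2\sqrt7\,\pi .
$$

For these populations, no rule with finitely many statistics based on only one of the two inputs is optimal.

*Proof.* The lower bounds on the suprema follow from Theorem 4.5. For the upper bounds, fix $\xi\in\mathcal P_0$ and let $\xi_n\in\mathcal P_0$ be given by Lemma 5.1. For each $s$, let $\zeta$ be as in Lemma 5.2, with $F=\gamma_I(\chi+v)$ and $d=\bar a/\eta^I$. Then $(q,v)$ solves (3.2) for the population $\xi_n$, with $r_1=\zeta'$ and $r_2=0$.

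*The flow.* Take $\beta<7/2$. By stability and Lemma 3.1, the equilibrium pairs $(\bar\nu^\star,\nu^{B,\star})$ of $\xi$ and $\xi_n$ differ by at most $C_\beta\varepsilon_n$. The operator (3.7) for $\xi_n$ is a rule with $n+1$ statistics and has norm at most $C$. Applying it to the flow of $\xi$ gives $R_{n+1}^{\rm flow}(\xi)\le C_\beta\varepsilon_n^2$. Let $\beta\uparrow7/2$.

*The signal.* Take $\beta<9/2$. The pair $(q-\zeta',v)$ solves (3.2) for $\xi_n$, with $r_1=0$ and

$$
r_2=\Pi_B(\gamma_BJ^*+S_B)\zeta'=(\gamma_B+d_B)\,\zeta(T)\,\Pi_B1+\Pi_B\big(\kappa_B^2J^*\zeta-\gamma_B\zeta\big).
$$

The last term has norm at most $C_\beta\varepsilon_n$. Dropping it gives a solution $\tilde v$ with $\|v-\tilde v\|\le C_\beta\varepsilon_n$. The remaining term only adds a constant to the broker's terminal condition in (3.1).

This solution therefore satisfies a fixed linear ODE. It is determined by the terminal values of $y,\tilde v,\chi$ and of at most $n$ client inventories. Hence $\tilde v(t,s)=\sum_{i\le n+3}c_i(t)w_i(s)$ with bounded $c_i,w_i$. Approximate the $w_i$ in $L^2$ by $C^1$ functions, for which

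$$
\sigma\int_0^tw_i\,\mathrm dW=w_i(t)\alpha_t+\int_0^t(kw_i-w_i')(s)\,\alpha_s\,\mathrm ds .
$$

We obtain $R_{n+3}^{\rm sig}(\xi)\le C_\beta\varepsilon_n^2$. Let $\beta\uparrow9/2$.

*Generic populations.* The mean is lower semicontinuous on the Polish space of laws on $(0,\infty)$. Hence $\mathcal P_0$ is a $G_\delta$ subset of that space, and is a Baire space. Finitely supported laws are dense in it, as one sees by taking conditional expectations on finite partitions.

The map $\theta\mapsto\Pi_\theta$ is bounded and norm-continuous, so $\bar\Pi$ is continuous in $\xi$ for each $s$. By stability and dominated convergence, so are $E_n(q)$ and $E_n(v)$. For $\delta=1/j$ with $j\ge2$, and for each of the two strict inequalities of Theorem 4.5, consider the populations that satisfy it for some $n\ge j$. These sets are open, and they are dense by that theorem. Their intersection has the stated properties. ∎

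### 5.3 Heterogeneous terminal penalties

**Theorem 5.4.** Assume (2.1). For either input and all large $n$,

$$
e^{-C\sqrt n}\le\sup_{\xi\in\mathcal P}R_n(\xi)\le e^{-c\sqrt n}.
$$

*Proof.* The lower bound holds because $\mathcal P_0\subset\mathcal P$. For the upper bound, use Lemma 5.1 with $\beta=3$. Fix $s$, and let $x_\theta$ be the inventories of the free solution $(K^q,K^v)(\cdot,s)$. Let $x_\theta^\circ$ solve the same differential equation as $x_\theta$, with $x_\theta^\circ(s)=(x_\theta^\circ)'(T)=0$. Then

$$
(x_\theta-x_\theta^\circ)'(t)=x_\theta'(T)\frac{\cosh\kappa(t-s)}{\cosh\kappa\tau}-\kappa\,x_\theta(s)\frac{\sinh\kappa(T-t)}{\cosh\kappa\tau}.
$$

By (3.5), this is a combination of $e^{-\kappa(t-s)}$ and $e^{-\kappa(T-t)}$ with coefficients bounded by $C(1+\kappa+d)$.

By the Müntz distance formula (see Borwein and Erdélyi [4]), the distance in $L^2(0,\infty)$ from $e^{-zx}$ to the span of the $e^{-z_ix}$ is $|B(z)|/\sqrt{2z}$. For $z=1+\kappa$, this is at most $\varepsilon_n^{1/4}$ by Lemma 5.1(i). Multiply by $e^x$ on $[0,T]$ and average over $\xi$. We find that $\int(x_\theta-x_\theta^\circ)'\mathrm d\xi$ is within $C\varepsilon_n^{1/4}$ of its projection in $L^2[s,T]$ onto

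$$
\mathcal W=\operatorname{span}\{e^{\pm(z_i-1)t}:i<n\}.
$$

Apply Lemma 5.2 with $d=0$ and $F=\gamma_IK^v(\cdot,s)$. By stability, $(K^q,K^v)(\cdot,s)$ is within $C\varepsilon_n^{1/4}$ of a free solution for at most $n$ types with $d=0$, to whose flow an element of $\mathcal W$ is added. Such solutions are determined by that element and by at most $n+1$ terminal inventories. They lie in a space of dimension at most $3n$ that does not depend on $s$.

Thus $(K^q,K^v)$ is within Hilbert–Schmidt distance $C\varepsilon_n^{1/4}$ of kernels of the form (3.8) in dimension $3n$. We may take $\mathbf w$ bounded by setting it to zero where it is very large. Substitute these kernels in (3.6) and (3.7). Since $\|(1+\mathcal K^q)^{-1}\|\le C$, both resulting rules have loss at most $C\varepsilon_n^{1/2}$ for large $n$. ∎

## 6 Conclusion

We have measured how far the finite-dimensional strategy of [3] extends beyond identical penalties, under condition (2.1). A broker who uses both the signal and the flow needs two statistics, whatever the population. With a common terminal penalty, guaranteeing a loss of at most $\varepsilon$ takes

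$$
\frac{1+o(1)}{36\pi^2}\log^2\frac1\varepsilon\quad\text{statistics from the signal alone},\qquad\frac{1+o(1)}{28\pi^2}\log^2\frac1\varepsilon\quad\text{from the flow alone}.
$$

The two inputs are interchangeable for identical clients, but in the worst case the flow requires asymptotically $9/7$ times as much memory as the signal. Our lower bounds concern linear rules only. When terminal penalties also vary, we have determined the order $\log^2(1/\varepsilon)$ but not the constants.
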